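# The cost of sharpening error bounds for unconstrained vector inverse variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained vector inverse variational inequalities in $\mathbb R^n$ with $m$ Lipschitz criteria, each forming a strongly monotone couple with a known Lipschitz mapping. The residual, regularized and D-gap functions locate the distance to the solution set within a factor $L$, the condition number. We ask how many operator evaluations any gap function needs to achieve a smaller factor $R$. For $\sqrt{L+5}\le R\le L/2000$, $m\ge L^6$ and $n\ge 3m$, the answer is
$$m^{\Theta(L^2/(R^2-L))}$$
up to a constant factor, with absolute constants in the exponent. For fixed $1<R<\sqrt{L-2}$, the answer is exponential in $\min\{m,n\}$. The upper bounds are deterministic, and the lower bounds hold for randomized procedures.

## 1. Introduction

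An error bound converts the value of a gap function into an estimate of the distance to the solution set. Any gap function can be rescaled, so the quality of the estimate is measured by the ratio between the constants in a two-sided bound. For a strongly monotone Lipschitz variational inequality, the classical ratio has the order of the condition number, see Pang [8]. In the scalar case it is cheap to do better, because one can approximate the unique solution. A vector problem generally has a nonconvex continuum of solutions, and finding one of them need not locate the nearest one.

Vector variational inequalities go back to Giannessi [6]. Charitha and Dutta [5] and Sun and Chai [11] derived error bounds for them from regularized gap functions. Aussel et al. [2] used strongly monotone couples to treat inverse quasi-variational inequalities. The paper [1] combines these directions with multivalued mappings and states error bounds for the residual, regularized and D-gap functions. These functions use the operators only at the point being tested.

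More is known when the criteria are gradients of strongly convex functions. A merit function studied by Tanabe et al. [12] then achieves the square root of the condition number (Remark 3.3), but its definition requires potentials. Roy et al. [9] compute stationary points of a preference function on the Pareto set, and Sampaio [10] gives lower bounds for reaching Pareto stationarity. To our knowledge, the literature does not give the cost of estimating the distance to the solution set for operators without potentials.

The purpose of this paper is to determine how far the error bounds of [1] can be sharpened when there are no constraints and no mixed terms. We construct a gap function with any ratio $R\in[\sqrt{L+5},L]$. Its cost is independent of the dimension and polynomial in $m$, of degree $O(L^2/(R^2-L))$. Our main result, Theorem 5.2, shows that this degree is optimal up to an absolute factor when $R\le L/2000$ and $m,n$ are large. This includes its growth as $R$ approaches $\sqrt L$. Below $\sqrt{L-2}$ the cost is exponential. In particular, for large $L$, a budget polynomial in $m$, $n$ and $L$ can improve the ratio $L$ by any fixed factor, but not by an unbounded one.

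## 2. Preliminaries

Norms are Euclidean unless marked otherwise. We write $\Pi_C$ for the projection onto a closed convex set $C$, and $\Delta$ for the unit simplex of $\mathbb R^m$. We use two standard facts from [4]. The mapping $\mathrm{Id}-\Pi_C$ is monotone and nonexpansive. If $C$ is a cone, then $x=\Pi_Cx+(x-\Pi_Cx)$ is the unique orthogonal decomposition of $x$ into an element of $C$ and an element of its polar cone.

Let $F_1,\dots,F_m,p:\mathbb R^n\to\mathbb R^n$. We consider the problem of finding $x$ such that
$$\big(\langle F_1(x),y-p(x)\rangle,\dots,\langle F_m(x),y-p(x)\rangle\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in\mathbb R^n. \tag{1}$$
Its solution set is denoted by $S$ or $S(F)$. Put $F_\xi=\sum_i\xi_iF_i$ for $\xi\in\mathbb R^m$. The separation theorem gives
$$S=\{x: F_\xi(x)=0\text{ for some }\xi\in\Delta\}.$$

**Special cases of the problem in [1].** Take $\Omega\equiv\mathbb R^n$ and $\zeta=0$ there. Then (1) arises in two ways.

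(i) Let the multivalued mappings be the identity and put $F_i=\mathbb P_i+\mathbb Q_i$.

(ii) Use one criterion, with $\mathbb P=\mathrm{Id}$, $\mathbb Q=0$ and $\mathcal F(x)=\operatorname{conv}\{F_1(x),\dots,F_m(x)\}$.

**Definition 2.1.** The data are *admissible with condition number* $L=\sigma\ell/\mu$ if every $F_i$ is $\sigma$-Lipschitz, $p$ is $\ell$-Lipschitz, and every $(F_i,p)$ is a strongly monotone couple with modulus $\mu>0$, that is,
$$\langle F_i(x)-F_i(y),p(x)-p(y)\rangle\ge\mu\|x-y\|^2,\qquad\forall x,y.$$

**Definition 2.2.** A function $g$ is a *gap function with ratio* $R\ge1$ if
$$g(x)\le d(x,S)\le R\,g(x),\qquad\forall x\in\mathbb R^n. \tag{2}$$
An *evaluation* at $z$ returns all of $F_1(z),\dots,F_m(z)$. A procedure is given $x,p,\sigma,\ell,\mu$ and chooses its evaluation points adaptively. All other computation, including inversion of $p$, is free.

We denote by $N(L,R,m,n)$ the least worst-case number of evaluations with which a randomized procedure, for all admissible data and every $x$, returns a number $g(x)$ satisfying (2) with probability at least $2/3$.

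Replacing $F_i$ by $\ell F_i/\mu$ and $p$ by $p/\ell$, and translating, we assume from now on that
$$\mu=\ell=1,\qquad\sigma=L,\qquad p(0)=0,$$
and that the point being tested is $0$. For $s>0$, the data $F_i(s\,\cdot)/s$, $p(s\,\cdot)/s$ have the same constants and the solution set $S/s$. We call them the *data at scale $s$*.

The following lemma is standard.

**Lemma 2.3.** *Let the data be admissible and let $\xi\in\Delta$.*

(i) *The mapping $p$ is bijective, and $\|x-y\|\le\|F_\xi(x)-F_\xi(y)\|\le L\|x-y\|$.*

(ii) *$F_\xi$ has a unique zero $x_\xi$. The iterates $y^0=0$, $p(y^{j+1})=p(y^j)-L^{-2}F_\xi(y^j)$ satisfy*
$$\|F_\xi(y^j)\|\le L^2(1-L^{-2})^{j/2}\|F_\xi(0)\|.$$

*Proof.* The conditions of Definition 2.1 pass to $F_\xi$. The Cauchy–Schwarz inequality gives the bounds in (i), and also $\|p(x)-p(y)\|\ge\|x-y\|/L$. Thus $p$ is injective with closed range. Its range is open by invariance of domain, so $p$ is bijective.

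Put $H=F_\xi\circ p^{-1}$. The number $\langle Ha-Hb,a-b\rangle$ is at least $\|a-b\|^2$ and at least $L^{-2}\|Ha-Hb\|^2$. Hence $\mathrm{Id}-L^{-2}H$ is a contraction with factor $\sqrt{1-L^{-2}}$. Since $H$ is $L^2$-Lipschitz and $\|p(x_\xi)\|\le\|x_\xi\|\le\|F_\xi(0)\|$, (ii) follows. □

## 3. The residual gap function

We first record the known estimate that is to be improved. Define
$$r(x)=\min_{\xi\in\Delta}\|F_\xi(x)\|.$$

**Proposition 3.1.** *For admissible data, $r(x)/L\le d(x,S)\le r(x)$. No gap function that uses the operators only at $x$ has a ratio smaller than $L$ for all admissible data.*

*Proof.* Apply Lemma 2.3(i) to $x$ and $x_\xi$, and minimize over $\xi$. For the second statement, take $p=\mathrm{Id}$ and a unit vector $e$. The data $F_i(y)=y-e$ and $F_i(y)=Ly-e$ agree at $0$, while the distances from $0$ to their solution sets are $1$ and $1/L$. □

In particular, $S$ is closed, being the zero set of the continuous function $r$.

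**Remark 3.2.** In case (ii), choose the element of $\mathcal F(x)$ of least norm. The residual, regularized and D-gap functions of [1] then equal
$$\rho\, r(x),\qquad \frac\rho2\,r(x)^2,\qquad\frac{\gamma-\lambda}2\,r(x)^2.$$
So all three carry the information in Proposition 3.1.

In case (i), the formulas of [1] minimize over the $m$ criteria instead of over $\Delta$. They need not vanish on $S$, as the example $F_1(x)=x-1$, $F_2(x)=x+1$, $S=[-1,1]$ shows. The error bounds of [1] assume that the criteria have a common solution, which in case (i) makes $S$ a single point. We do not assume this. In case (ii) the assumption holds automatically.

**Remark 3.3.** Suppose $p=\mathrm{Id}$ and $F_i=\nabla f_i$. The merit function $\sup_y\min_i\{f_i(x)-f_i(y)\}$ of [12] equals $\min_{\xi\in\Delta}\{f_\xi(x)-f_\xi(x_\xi)\}$ by the minimax theorem. It therefore lies between $\frac12d(x,S)^2$ and $\frac L2d(x,S)^2$, which gives the ratio $\sqrt L$.

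## 4. The branching gap function

In this section we approach the ratio $\sqrt L$ without potentials. We combine Zinkevich's online gradient method [13] with outer approximation by half-spaces in the manner of Haugazeau (see [4]). The enumeration of short sequences of criteria resembles algorithmic uses of the approximate Carathéodory theorem, see Barman [3].

Assume $L\ge2$, and put
$$\tau=\frac1{100L},\qquad\Xi=\{\xi\in\Delta:\|F_\xi(0)\|\le L\}.$$

**Lemma 4.1.** *Let the data be admissible, let $\Xi\ne\emptyset$, and let $Z=(z,\pi)\in\mathbb R^{2n}$ satisfy $\|Z\|^2\le2$. With $O(mL^9)$ evaluations one can compute points $y_1,\dots,y_T$ and vectors $W_1,\dots,W_m\in\mathbb R^{2n}$ with the following properties, where $Y=(\frac1T\sum_t\|y_t-z\|^2)^{1/2}$.*

(i) *$d(y_t,S)\le\tau$ for all $t$, and $\|W_i\|\le\sqrt2LY$ for all $i$.*

(ii) *If $x^*\in S$, $\|x^*\|\le1$ and $X^*=(x^*,p(x^*))$, then*
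$$\max_i\langle W_i,Z-X^*\rangle\ge Y^2-\frac L2\|Z-X^*\|^2-\frac1{12}.$$

*Proof.* Give $\mathbb R^m$ the Hilbert norm defined by $\|\xi\|_*^2=\|\xi\|^2+L^{-2}\|F_\xi(0)\|^2$. In this norm the compact convex set $\Xi$ has diameter at most $3$. Put
$$G=5L^3\sqrt m,\qquad T=\lceil(60G)^2\rceil,\qquad\beta=\frac3{G\sqrt T}.$$

Let $\xi_1$ be the element of $\Xi$ of least norm. Given $\xi_t\in\Xi$, Lemma 2.3 finds $y_t$ with $\|F_{\xi_t}(y_t)\|\le\tau$ in $O(L^3)$ evaluations. Then $d(y_t,S)\le\tau$, $\|y_t\|\le L+\tau$ and $\|p(y_t)-\pi\|\le2L$. The linear functional
$$\Gamma_t(\xi)=\langle F_\xi(y_t),p(y_t)-\pi\rangle$$
satisfies $\Gamma_t(\xi_t)\le1/50$ and
$$|\Gamma_t(\xi)|\le2L\big(\|F_\xi(0)\|+2L^2\|\xi\|_1\big)\le G\|\xi\|_*,\qquad\forall\xi\in\mathbb R^m.$$

Let $\xi_{t+1}$ be the projection of $\xi_t+\beta\nabla\Gamma_t$ onto $\Xi$, with gradient and projection taken in the new norm. For every $\xi^*\in\Xi$,
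$$\|\xi_{t+1}-\xi^*\|_*^2\le\|\xi_t-\xi^*\|_*^2-2\beta\,\Gamma_t(\xi^*-\xi_t)+\beta^2G^2.$$
Summing over $t$ gives
$$\frac1T\sum_t\Gamma_t(\xi^*)\le\frac1{50}+\frac{3G}{\sqrt T}\le\frac1{12}. \tag{3}$$

Define
$$W_i=\frac1T\sum_t\big(2(z-y_t),\ F_i(y_t)-F_i(z)\big).$$
Then $\|W_i\|\le\sqrt{4+L^2}\,Y$, which completes (i).

For (ii), choose $\xi^*\in\Delta$ with $F_{\xi^*}(x^*)=0$. Since $\|x^*\|\le1$, we have $\xi^*\in\Xi$. Strong monotonicity of the couple yields
$$\begin{aligned}\|y_t-x^*\|^2&\le\langle F_{\xi^*}(y_t),p(y_t)-p(x^*)\rangle\\&=\Gamma_t(\xi^*)+\langle F_{\xi^*}(z),\pi-p(x^*)\rangle+\sum_i\xi_i^*\langle F_i(y_t)-F_i(z),\pi-p(x^*)\rangle.\end{aligned}$$
The middle term is at most $L\|z-x^*\|\,\|\pi-p(x^*)\|\le\frac L2\|Z-X^*\|^2$. The left side is at least $\|y_t-z\|^2+2\langle y_t-z,z-x^*\rangle$. Averaging over $t$ and using (3), we obtain
$$Y^2-\frac L2\|Z-X^*\|^2-\frac1{12}\le\sum_i\xi_i^*\langle W_i,Z-X^*\rangle,$$
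and (ii) follows. □

**Theorem 4.2.** *Let $m\ge2$ and $\sqrt{L+5}\le R\le L$. For admissible data in any dimension, problem (1) has a gap function with ratio $R$ that can be computed deterministically with at most*
$$C L^{12}\,m^{\,1+540L^2/(R^2-L)}$$
*evaluations, where $C$ is an absolute constant.*

*Proof.* The assumptions imply $L>2$. Put
$$k=\left\lfloor\frac{540L^2}{R^2-L}\right\rfloor,\qquad R_0=\sqrt{R^2-\tfrac12}.$$

*Step 1: the search at one scale.* Suppose $\Xi\neq\emptyset$. We build a tree of polyhedra with root $\mathbb R^{2n}$. A node $H$ is discarded if it is empty or if its point $Z$ of least norm has $\|Z\|^2>2$. Otherwise we apply Lemma 4.1 at $Z$ and form the $m$ children
$$H_i=H\cap\Big\{X:\langle W_i,Z-X\rangle\ge Y^2-L+\frac L2\|Z\|^2-\frac1{12}\Big\}. \tag{4}$$
We process all nodes of depth at most $k$. There are at most $2m^k$ of them.

*Step 2: if $d(0,S)\le1$, some computed point has $\|y_t\|\le R_0$.* Suppose not. Take $x^*\in S$ with $\|x^*\|\le1$, so that $\|X^*\|^2\le2$. A node that contains $X^*$ is not discarded, and the projection inequality gives $\|X^*-Z\|^2\le2-\|Z\|^2$. By Lemma 4.1(ii), one of its children also contains $X^*$. We thus get a branch whose least-norm points $Z_0=0,Z_1,\dots,Z_{k+1}$ satisfy
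$$\|Z_j\|^2\le2,\qquad\|Z_{j+1}\|^2\ge\|Z_j\|^2+\|Z_{j+1}-Z_j\|^2. \tag{5}$$

Set
$$B=\frac{LR_0^2}{L+4},\qquad a_j=B-L-\frac1{12}+\frac L4\|Z_j\|^2.$$
We have $B-L=\frac L{L+4}(R^2-L-\frac92)\ge\frac{R^2-L}{30}\ge\frac16$. Hence $a_0\ge(B-L)/2$, and
$$a_0\ge\frac{R^2-L}{60},\qquad a_0\le a_j\le a_0+\frac L2\le B,\qquad a_0+\frac L2\ge\frac B2. \tag{6}$$

At the node of depth $j\le k$, our supposition gives $R_0\le Y+\|Z_j\|$. Put $U=(Y^2+\frac L4\|Z_j\|^2)^{1/2}$. By the Cauchy–Schwarz inequality, $R_0^2\le(1+4/L)U^2$, that is, $U^2\ge B$. The right side of the inequality in (4) equals $U^2-(B-a_j)$, and $\|W_i\|\le\sqrt2LU$. Since $Z_{j+1}$ lies in a child,
$$\|Z_{j+1}-Z_j\|\ge\frac1{\sqrt2L}\Big(U-\frac{B-a_j}U\Big)\ge\frac{a_j}{L\sqrt{2B}}.$$
Now (5) gives $a_{j+1}\ge a_j+a_j^2/(8LB)$, and therefore
$$\frac1{a_j}-\frac1{a_{j+1}}\ge\frac1{8LB+a_j}\ge\frac1{9LB}.$$
Summing and using (6), we get
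$$\frac{k+1}{9LB}\le\frac1{a_0}-\frac1{a_0+L/2}\le\frac L{a_0B}.$$
Thus $k+1\le540L^2/(R^2-L)$, which contradicts the choice of $k$.

*Step 3: the gap function.* If $r(0)=0$, return $0$. Otherwise put $\eta=1/(8L^2)$ and run Step 1 at the scales $s=(1+\eta)^jr(0)/L$, $j=0,1,\dots$, stopping after the first scale that is at least $r(0)$. There are $O(L^3)$ scales, and $\Xi\neq\emptyset$ at each of them.

Let $D$ be the least value of $s(\|y_t\|+\tau)$ over all scales and all computed points. Lemma 4.1(i) gives $D\ge d(0,S)$. By Proposition 3.1, one scale satisfies $d(0,S)\le s\le(1+\eta)d(0,S)$. Since $R-R_0\ge1/(4L)$, Step 2 gives
$$D\le(1+\eta)(R_0+\tau)\,d(0,S)\le R\,d(0,S).$$
So $g(0)=D/R$ satisfies (2). Multiplying the numbers of scales, nodes and evaluations per node gives the stated cost. □

## 5. The lower bounds

All examples in this section have $p=\mathrm{Id}$. We use the usual indistinguishability argument of information-based complexity, see [7].

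**Lemma 5.1.** *Let $F$ be admissible, and let $F^I$ be drawn at random from a finite family of admissible data. Suppose that*

(i) *$d(0,S(F))>R\,d(0,S(F^I))$ for every $I$;*

(ii) *for every fixed $x$, the evaluations of $F$ and $F^I$ at $x$ differ with probability at most $\varepsilon$.*

*Then $N(L,R,m,n)\ge1/(3\varepsilon)$. The same bound holds for all larger $m$ and $n$.*

*Proof.* By (i), no answer at $0$ is correct for both $F$ and $F^I$. Fix the random choices of a procedure that uses $N$ evaluations. Its evaluation points on $F$ do not depend on $I$. So its runs on $F$ and $F^I$ coincide except with probability at most $N\varepsilon$. Averaging over the random choices, its success probability on $F^I$ is at most $1/3+N\varepsilon$. This must be at least $2/3$.

To increase $m$, repeat a criterion. To increase $n$, append coordinates on which every operator acts as the identity. □

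**Theorem 5.2.** *Let $\sqrt{L+1}\le R\le L/2000$, $m\ge L^5$ and $n\ge3m$. Then*
$$N(L,R,m,n)\ge\frac13\Big(\frac m{L^5}\Big)^{cL^2/(R^2-L)},\qquad c=10^{-8}.$$

In the construction, the criteria are divided into $k$ blocks. Each well-spread weight $\xi$ has a certificate, lying in a cone $C$, that $x_\xi$ is far from the origin. We secretly choose one criterion from each block and cut off the part of $C$ that is correlated with this choice. Together with a hidden coupling term, the cut creates a nearby solution. An evaluation detects the change only if it guesses many of the chosen criteria at once.

*Proof. Step 1: parameters.* Put
$$\theta=\frac{R^2-L}{R^2},\qquad\alpha=\frac\theta6,\qquad k=\Big\lfloor\Big(\frac L{500\,\theta R}\Big)^2\Big\rfloor,\qquad M=\Big\lfloor\frac mk\Big\rfloor,$$
$$q=\frac L8,\qquad A=\frac q{\sqrt k},\qquad\gamma=\frac A{\sqrt\theta},\qquad v=L-18-\frac{4\gamma^2}L.$$
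The assumptions give $L\ge4\cdot10^6$ and $1/(2L)\le\theta<1$. The number rounded down to obtain $k$ is at least $16/\theta^2$. So $k$ is at least half of that number, and $8/\theta^2\le k\le L^3/62500$. It follows that
$$\alpha k\ge1,\qquad A\ge62\,\theta R,\qquad A^2\le\gamma^2\le\theta q^2, \tag{7}$$
$$\frac{\alpha^2M}{100}\ge\frac m{L^5}\ge1,\qquad\frac{\alpha k}4\ge\frac{cL^2}{R^2-L}. \tag{8}$$
Also $0<v<L$. Since $\theta R^2\ge1$ and $4\gamma^2/L\le\theta R^2/16$, we have $v\ge R^2(1-20\theta)$. Hence
$$\sqrt v+A/2\ge R(1-20\theta)+31\,\theta R=R(1+11\theta). \tag{9}$$

*Step 2: the operators.* Divide $kM$ indices into blocks $\mathcal B_1,\dots,\mathcal B_k$ of size $M$. Write
$$x=(h,y,z,t)\in\mathbb R\times\mathbb R^{kM}\times\mathbb R^{kM}\times\mathbb R^k.$$
This space has dimension at most $3m$. Let $e_i$ and $f_j$ be the coordinate vectors of $\mathbb R^{kM}$ and $\mathbb R^k$, let $\mathbf 1=\sum_jf_j$, and put $P_iy=y-y_ie_i$. Define the cone
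$$C=\Big\{x:\ z\ge0,\quad\gamma\sum_{i\in\mathcal B_j}z_i\le\frac{2qh}k\ \text{ for all }j\Big\}.$$
For $i\in\mathcal B_j$, let
$$F_i(x)=2x+q(x-\Pi_Cx)+\big(qy_i-1,\ \ vP_iy-(qh+b)e_i+\gamma z,\ \ -\gamma y,\ \ \mathbf 1-kf_j\big). \tag{10}$$
The real constant $b$ is fixed in Step 5.

Let $I$ contain one index from each block, chosen independently and uniformly. Put
$$u=\frac1{\sqrt k}\sum_{i\in I}e_i,\qquad a=\Big(-\frac{\alpha A}\gamma,0,u,0\Big),\qquad C_I=\{x\in C:\langle a,x\rangle\le0\},$$
$$\phi_I(y)=\max\big\{0,\ \sqrt{1-\alpha}\,\langle y,u\rangle-\sqrt\alpha\,\|y-\langle y,u\rangle u\|\big\}.$$
The function $\phi_I$ is $1$-Lipschitz and positively homogeneous. Moreover,
$$\phi_I(y)>0\quad\Longrightarrow\quad\langle y,u\rangle>\sqrt\alpha\,\|y\|. \tag{11}$$
Define $F_i^I$ by replacing $C$ with $C_I$ in (10) and adding $2\sqrt v\,\phi_I(P_iy)$ to the first component.

Neither cone restricts $y$ or $t$. So $x-\Pi_Cx$ and $x-\Pi_{C_I}x$ depend only on $(h,z)$, and their second and fourth components vanish.

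*Step 3: admissibility.* The following estimates apply to both $F_i$ and $F_i^I$. Let $V=\{(0,y,0,0):y_i=0\}$. Given two points $x,x'$, let $s_1$ and $s_2$ be the norms of the components of $x-x'$ in $V$ and $V^\perp$.

The linear mapping $x\mapsto(qy_i,-qhe_i+\gamma z,-\gamma y,0)$ is skew, and the projection term is monotone. Thus the inner product of the increment of the operator with $x-x'$ is at least
$$2\|x-x'\|^2+vs_1^2-2\sqrt v\,s_1|h-h'|\ge\|x-x'\|^2.$$

Put $\omega=\gamma+2\sqrt L$. The components of the increment of the operator in $V$ and $V^\perp$ have norms at most
$$(v+2)s_1+\gamma s_2\qquad\text{and}\qquad\omega s_1+(2+2q+\gamma)s_2,$$
respectively. Since $2+2q+\gamma\le L/2$, the Lipschitz constant is at most the largest eigenvalue of
$$\begin{pmatrix}v+2&\omega\\\omega&L/2\end{pmatrix}.$$
This eigenvalue is at most $L$, because $(L-v-2)L/2=8L+2\gamma^2\ge\omega^2$.

*Step 4: all solutions for $F$ are far.* Let $F_\xi(x)=0$ with $\xi\in\Delta$. The fourth component gives $2t_j=k\sum_{i\in\mathcal B_j}\xi_i-1$. If some block has weight greater than $2/k$, then $\|x\|>1/2$.

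Otherwise $w=(1,0,q\xi/\gamma,0)$ belongs to $C$. Also $\|\xi\|^2\le2/k$, so $\|w\|^2\le1+2\theta$. Since $\langle x-\Pi_Cx,w\rangle\le0$,
$$0=\langle F_\xi(x),w\rangle\le2\langle x,w\rangle+q\langle\xi,y\rangle-1-q\langle\xi,y\rangle=2\langle x,w\rangle-1.$$
The two cases together give
$$d(0,S(F))\ge\frac1{2\sqrt{1+2\theta}}. \tag{12}$$

*Step 5: every $F^I$ has a nearby solution.* For $i\in I$ we have $\langle P_iu,u\rangle=1-1/k$. The component of $P_iu$ orthogonal to $u$ has squared norm $(1-1/k)/k$. Hence $\varphi=\phi_I(P_iu)$ depends neither on $I$ nor on $i\in I$. Since $1/k\le\alpha$,
$$\varphi\ge(1-\alpha)^2-\alpha\ge1-\theta/2.$$
Set
$$\eta=\frac1{(1-\alpha)A+2\sqrt v\,\varphi},\qquad\lambda=\frac{\gamma\eta}{q+2},\qquad x^*=(0,\eta u,0,0)+\lambda a.$$
The first summand of $x^*$ lies in $C_I$. The second lies in the polar cone and is orthogonal to the first. Therefore $x^*-\Pi_{C_I}x^*=\lambda a$.

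Write $h^*=-\lambda\alpha A/\gamma$, and let $\xi=u/\sqrt k$ be the uniform weight on $I$. The four components of $F^I_\xi(x^*)$ are
$$\begin{gathered}(q+2)h^*+A\eta+2\sqrt v\,\varphi\eta-1,\\ \Big(2\eta+v\big(1-\tfrac1k\big)\eta+\gamma\lambda-\frac{qh^*+b}{\sqrt k}\Big)u,\qquad\big((q+2)\lambda-\gamma\eta\big)u,\qquad0.\end{gathered}$$
The first and third vanish by the choice of $\eta$ and $\lambda$. We choose $b$ so that the second vanishes. This value of $b$ does not depend on $I$.

Thus $x^*\in S(F^I)$. By (7),
$$\|x^*\|^2\le\eta^2+2\lambda^2\le\eta^2(1+2\theta).$$
Combining this with (12) and (9), we obtain
$$\frac{d(0,S(F))}{\|x^*\|}\ge\frac{(1-\theta/2)(\sqrt v+A/2)}{1+2\theta}\ge R\,\frac{1+11\theta}{1+5\theta}>R.$$
Here we used $(1-\theta/2)(1+5\theta)\ge1+2\theta$. This proves condition (i) of Lemma 5.1.

*Step 6: an evaluation rarely detects $I$.* Fix $x$. We construct a set $J$, depending only on $x$, such that $|J|\le9k/\alpha$ and the two evaluations agree whenever $|I\cap J|\le\alpha k/4$.

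First consider the projection term. Write $\Pi_Cx=(h',y,z',t)$. If $\langle a,\Pi_Cx\rangle\le0$, then $\Pi_{C_I}x=\Pi_Cx$. If $h'=0$, then $z'=0$, so this holds for all $I$, and we put $J_1=\emptyset$. If $h'>0$, put $\nu=\gamma z'/(qh')$. Then $0\le\nu_i\le2/k$, $\sum_i\nu_i\le2$, and
$$\langle a,\Pi_Cx\rangle=\frac{Ah'}\gamma\Big(\sum_{i\in I}\nu_i-\alpha\Big).$$
The set $J_1=\{i:\nu_i>\alpha/(2k)\}$ has at most $4k/\alpha$ elements. If $|I\cap J_1|\le\alpha k/4$, then $\sum_{i\in I}\nu_i\le\alpha/2+\alpha/2$, and the projections agree.

Next consider the coupling term. Let $J_2$ index the $\lceil4k/\alpha\rceil+1$ coordinates of $y$ of largest modulus. For $l\notin J_2$ and any $i$, at least $4k/\alpha$ coordinates of $P_iy$ have modulus at least $|y_l|$. Hence $|y_l|\le\frac12\sqrt{\alpha/k}\,\|P_iy\|$, and so
$$\langle P_iy,u\rangle\le\Big(\sqrt{|I\cap J_2|/k}+\tfrac12\sqrt\alpha\Big)\|P_iy\|.$$
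If $|I\cap J_2|\le\alpha k/4$, then (11) gives $\phi_I(P_iy)=0$ for every $i$.

Thus $J=J_1\cup J_2$ has the required properties. Put $l=\lceil\alpha k/4\rceil$. A fixed set of $l$ indices is contained in $I$ with probability at most $M^{-l}$. By (8), the evaluations differ with probability at most
$$\binom{|J|}lM^{-l}\le\Big(\frac{e|J|}{lM}\Big)^l\le\Big(\frac{100}{\alpha^2M}\Big)^l\le\Big(\frac{L^5}m\Big)^{cL^2/(R^2-L)}.$$
The theorem now follows from Lemma 5.1. □

We next show that the cost becomes exponential just below $\sqrt L$.

**Theorem 5.3.** *Let $L>3$ and $1<R<\sqrt{L-2}$. There are $c_1,c_2>0$, depending only on $L$ and $R$, such that for all $m,n\ge2$,*
$$\tfrac13e^{c_1\min\{m,n\}}\le N(L,R,m,n)\le e^{c_2\min\{m,n\}}.$$
*The upper bound is attained by a deterministic procedure.*

*Proof.* For the lower bound, let $k=\min\{\lfloor m/2\rfloor,n-1\}$. On the space of points $x=(h,y)\in\mathbb R\times\mathbb R^k$, consider the $2k$ criteria
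$$F_{j,\pm}(x)=2x-(1,\pm L\sqrt k\,e_j).$$
Every solution has $h=1/2$, so $d(0,S(F))\ge1/2$.

Put $v=L-2$, and choose $\beta>0$ with $R^2<1+\beta^2/4<v$. For $u$ uniform in $\{\pm k^{-1/2}\}^k$ and $0<\delta<1$, define
$$F^u_{j,\pm}(x)=F_{j,\pm}(x)+\max\{0,\langle y,u\rangle-\delta\|y\|\}\,w,\qquad w=(\beta,(v-2)u).$$
The linear mapping $Kx=2x+\langle y,u\rangle w$ has the matrix $\begin{pmatrix}2&\beta\\0&v\end{pmatrix}$ on the span of $(1,0)$ and $(0,u)$. It equals $2\,\mathrm{Id}$ on the orthogonal complement. Since $\beta^2<4(v-1)$, the least eigenvalue of its symmetric part exceeds $1$. Also $\|K\|^2\le4+\beta^2+v^2<L^2$.

For any two points, the increment of $F^u_{j,\pm}$ equals $(2(1-\lambda)\mathrm{Id}+\lambda K)(x-x')$ for some $\lambda\in[0,1]$, up to an error of norm at most $\delta\|w\|\|x-x'\|$. So $F^u$ is admissible when $\delta$ is small in terms of $L$ and $R$. We take $\delta$ so small that $\beta'=(1-\delta)\beta$ also satisfies $1+\beta'^2/4>R^2$.

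Let $x^*=(2,\beta'u)/(4+\beta'^2)$. For every $\xi\in\Delta$, the first component of $F^u_\xi(x^*)$ vanishes. The second is
$$\kappa u-L\sqrt k\sum_j(\xi_{j,+}-\xi_{j,-})e_j,$$
where $\kappa\in[0,L]$ does not depend on $\xi$. The sum ranges over the unit $\ell_1$-ball, and $\|\kappa u\|_1\le L\sqrt k$. Hence $x^*\in S(F^u)$, and $\|x^*\|<1/(2R)$.

By Hoeffding's inequality, $\Pr\{\langle y,u\rangle>\delta\|y\|\}\le e^{-\delta^2k/2}$ for every fixed $y$. Lemma 5.1 gives the lower bound.

For the upper bound, we may suppose $r(0)>0$ and rescale so that $r(0)=1$. A nearest solution $x^*=x_{\xi^*}$ then has $1/L\le\|x^*\|\le1$. Put $\varepsilon=(R-1)/(L(L+1))$. The number $\|y\|+r(y)$ is always at least $d(0,S)$. It is at most $R\,d(0,S)$ if $\|y-x^*\|\le\varepsilon$. So it suffices to minimize this number over a set containing such a point, and to divide by $R$.

One such set is an $\varepsilon$-net of the unit ball, with at most $(1+2/\varepsilon)^n$ points. For another, note that $\xi^*\in\Xi$ and
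$$\|x_\xi-x^*\|\le\|F_{\xi-\xi^*}(x^*)\|\le\|F_{\xi-\xi^*}(0)\|+L\|\xi-\xi^*\|_1.$$
The right side is a norm of $\xi-\xi^*$, in which $\Xi$ lies in a ball of radius $2L$. Take an $\varepsilon/2$-net of $\Xi$ with at most $(1+8L/\varepsilon)^m$ points. For each of them, approximate $x_\xi$ within $\varepsilon/2$ by Lemma 2.3. The cheaper of the two choices gives the upper bound. □

**Corollary 5.4.** *There are absolute constants $c',C'>0$ such that, whenever $\sqrt{L+5}\le R\le L/2000$, $m\ge L^6$ and $n\ge3m$,*
$$\tfrac13\,m^{c'L^2/(R^2-L)}\le N(L,R,m,n)\le m^{C'L^2/(R^2-L)}.$$

*Proof.* Apply Theorems 4.2 and 5.2, using $L\le m^{1/6}$ and $L^2/(R^2-L)\ge1$. □

**Corollary 5.5.** *For problem (1) with admissible data, the following statements hold.*

(i) *For every fixed $\varepsilon\in(0,1)$ and all sufficiently large $L$, the ratio $\varepsilon L$ is attainable with a number of evaluations polynomial in $m$ and $L$.*

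(ii) *If $R(L)=o(L)$, no polynomial in $m,n,L$ bounds $N(L,R(L),m,n)$.*

*Proof.* For (i), the exponent of $m$ in Theorem 4.2 is at most $1+1080/\varepsilon^2$ when $L$ is large. If $m=1$, repeat the criterion.

For (ii), $N$ is nonincreasing in $R$, so we may assume $R(L)\ge\sqrt{L+5}$. Take $m=\lceil L^6\rceil$ and $n=3m$ in Corollary 5.4. The exponent in the lower bound tends to infinity with $L$. □

**Remark 5.6.** Written as in case (ii) of Section 2, the examples of this section satisfy all the hypotheses stated in [1, Theorem 3.2]. The mapping $\mathcal F$ is Hausdorff–Lipschitz, $(\mathrm{Id},\mathrm{Id})$ is a strongly monotone couple, the constraint set is constant, and the single criterion has a solution. One evaluation reveals the whole set $\mathcal F(x)$. The lower bounds therefore apply to any method for the multivalued problem of [1] that accesses $\mathcal F$ through its values.

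## 6. Conclusions

For unconstrained problems, the residual, regularized and D-gap functions give the ratio $L$ from one evaluation. Its order cannot be improved at a cost polynomial in $m$, $n$ and $L$. For fixed $L$, every ratio down to $\sqrt{L+5}$ is available at a cost polynomial in $m$. In the range of Corollary 5.4, the optimal degree has order $L^2/(R^2-L)$. Below $\sqrt{L-2}$ the cost is exponential in $\min\{m,n\}$.

The upper bounds count operator evaluations only and require $p$ to be known. They do not cover constraints or mixed terms, and we do not claim that the branching gap function is continuous. We have not optimized the absolute constants or located the transition inside the interval $L-2\le R^2<L+5$.
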